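# Outlier Cleaning before Bayes Analysis: the Sharp Order of Its Price in the Normal Location Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A sample of size $n$ from $N(\theta,I_d)$ contains up to $k=\varepsilon n$ arbitrary outliers, where $C\sqrt n\le k\le cn$. It is cleaned once, keeping a total weight of at least $n/2$. The ordinary Bayes formula is then applied with any of $N$ priors. We prove that, for the least favourable priors and the best cleaning rule, the additional squared error is of order*

$$\varepsilon^2\log\Big(2+\frac{D}{\varepsilon^2n}\Big)+\frac{\varepsilon D}{n},\qquad D=\min(d,\,1+\log N).$$

*The upper bound is attained by an explicit, though computationally inefficient, rule that repairs a few observations and gives all observations a weight below one. For fixed $\eta$ and $\varepsilon\le c\eta^2$, it matches at every $\theta$ the posterior risk of $(1-\eta)n$ clean observations, up to a factor $1+\eta$ and a multiple of the term above. It does not use $\varepsilon$ and needs no condition on the priors. Thus one cleaned data set can serve $\exp(O(\varepsilon^2n))$ priors at the unavoidable price $\varepsilon^2$ in any dimension. It can serve all priors at this price only if $d=O(\varepsilon^2n)$.*

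**Keywords:** Bayes estimators, outlier cleaning, adversarial contamination, prior sensitivity, minimax bounds.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent $N(\theta,I_d)$ vectors, of which up to $k=\varepsilon n$ are replaced by gross errors before we see them. For a prior $\pi$ on $R^d$, a number $\tau>0$ and $y\in R^d$, put

$$\pi_{\tau,y}(dt)\propto\exp\{-\tau\|t-y\|^2/2\}\,\pi(dt).\tag{1}$$

This is the classical posterior from $\tau$ observations with mean $y$.

Kamil [10] asks whether prior information can be used with contaminated data, and names two ways of doing so:

1. Deal with the outliers first, then run the usual Bayes analysis.
2. Build the prior into a robust procedure.

He develops the second way in fixed dimension, where the prior has only a higher-order effect. The first way is the convenient one for a sensitivity analysis, or for publishing a data set, because the cleaning is done once for many priors. Huber (1981, Chapter 1) argued against such two-step procedures. We determine how much the best of them loses. Two definitions are needed.

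- A *cleaning rule* maps the observed data, possibly at random, to finitely many points $x_i$ with weights $w_i\ge0$. Put $\tau=\sum w_i$ and $Y=\sum w_ix_i/\tau$. The *cleaned posterior* is $\pi_{\tau,Y}$, and the *cleaned Bayes estimator* $T_n$ is its mean. This covers rejection, winsorizing, imputation, reweighting and tempering.

- The *posterior risk* of $m$ clean observations is

$$r_m(\theta,\pi)=E\,V_\theta(\pi_{m,y}),\qquad y\sim N(\theta,I_d/m),\qquad V_\theta(\mu)=\int\|t-\theta\|^2\mu(dt).\tag{2}$$

Its $\pi$-average is twice the Bayes risk.

The price of cleaning is governed by

$$\Delta(\varepsilon,D)=\varepsilon^2\log\Big(2+\frac{D}{\varepsilon^2n}\Big)+\frac{\varepsilon D}{n}.\tag{3}$$

This function is of order $\varepsilon^2$ up to $D=\varepsilon^2n$. It then grows logarithmically until $D$ is about $\varepsilon n\log(1/\varepsilon)$, and linearly afterwards.

Most earlier work changes the Bayes formula. Examples are loss-based posteriors (Marusic et al., 2025), coarsened posteriors (Miller & Dunson, 2019) and rho-posteriors (Baraud & Birgé, 2020). Their guarantees are asymptotic or are expressed through prior mass, whereas we compare directly with the clean posterior of an arbitrary prior. When the prior information is a known star-shaped constraint set, the minimax rate was found by Prasadan & Neykov (2026).

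The closest work is that of Chen, Ding, Majid & McKelvie (2026). They treat Gaussian priors by recovering the clean sample mean from corrupted data. For that task, resilience (Steinhardt et al., 2018) gives squared error $O(\varepsilon^2\log(1/\varepsilon)+\varepsilon d/n)$. Iverson et al. (2026) prove related lower bounds on the sensitivity of accurate estimators. Our upper bound covers all priors and replaces the dimension by the logarithm of their number. Our lower bound already applies to the error in one fixed direction, and it includes the logarithmic term.

Several tools are borrowed. Directional trimmed means are used by Lugosi & Mendelson (2021), and changes of measure with a localized reference by Catoni (2007). The stability of tempered posteriors is studied by Zhang (2006) and Bhattacharya et al. (2019). One increment bound uses a device of Schechtman (2006). Step 3 of the lower bound uses a hidden direction, as in Diakonikolas et al. (2017).

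## 2. The Results

We work in the following setting. The letters $c,C$ denote positive absolute constants that may change from line to line.

**(a)** The clean sample $X=(X_1,\dots,X_n)$ is i.i.d. $N(\theta,I_d)$. A prior is any probability measure on $R^d$.

**(b)** The observed sample $\tilde X$ differs from $X$ in at most $k=\varepsilon n$ observations. The contamination may depend on $\theta$ and $X$. It is *non-adaptive* if, given $\theta$, the positions and values of the outliers are independent of $X$.

**(c)** A cleaning rule keeps a total weight $\tau\ge n/2$.

No relation between $d$ and $n$ is assumed.

**Theorem 1.**
*Assume (a) and (b). Let $0<\eta\le1/2$ and $m=(1-\eta)n$, and let $\pi_1,\pi_2,\dots$ be a finite or infinite list of priors. There is a cleaning rule, with $\tau=\sqrt{mn}$ and not depending on $k$, with the following property. For every $k$ with $\sqrt n\le k\le c\eta^2n$, every $\theta\in R^d$, every contamination and every prior $\pi$,*

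$$E_\theta V_\theta(\pi_{\tau,Y})\le(1+\eta)\,r_m(\theta,\pi)+C\eta^{-4}\Delta(\varepsilon,D).\tag{4}$$

*Here $D=\min(d,1+\log l)$ if $\pi=\pi_l$, and $D=d$ if $\pi$ is not listed.*

By Jensen's inequality, (4) also bounds $E_\theta\|T_n-\theta\|^2$. Since it holds at every $\theta$, any bound on $r_m$, including an adaptive one, passes to contaminated data. For a single listed prior the added term is $C\eta^{-4}\varepsilon^2$ in every dimension.

**Theorem 2.**
*Assume (a), (b) and $\sqrt n\le k\le n/2$. For every $N\ge1$ there is a family of at most $N$ priors, each supported on a line, with the following property. For every cleaning rule satisfying (c), some prior $\pi$ in the family and some non-adaptive contamination give*

$$\int E_\theta\|T_n-\theta\|^2\,\pi(d\theta)\ge c\,\Delta\big(\varepsilon,\min(d,1+\log N)\big).$$

*Each of these priors has $\int r_m\,d\pi\le2/m$ for all $m$.*

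Define the *price* of a family of priors as the infimum of the $\delta\ge0$ for which one rule satisfying (c) achieves

$$\int E_\theta V_\theta(\pi_{\tau,Y})\,\pi(d\theta)\le2\int r_{n/2}\,d\pi+\delta$$

for all its members and all contaminations. In the following corollaries we assume (a), (b) and $C\sqrt n\le k\le cn$.

**Corollary 1.**
*The largest price of a family of at most $N$ priors is of order $\Delta(\varepsilon,\min(d,1+\log N))$. The price of the family of all priors is of order $\Delta(\varepsilon,d)$.*

Cleaning in ignorance of the prior therefore costs $O(\varepsilon^2)$ exactly when $d=O(\varepsilon^2n)$. In that range, squared error of order $\varepsilon^2$ is attainable with no prior information at all (Chen, Gao & Ren, 2018).

**Corollary 2.**
*Suppose a cleaning rule satisfies (c) and commutes with translations and orthogonal maps. Then, for the single prior $N(0,e_1e_1^T/n)$, some non-adaptive contamination gives $T_n$ a Bayes risk of at least $c\Delta(\varepsilon,d)$.*

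**Corollary 3.**
*With the infimum over all estimators and the first supremum over $\theta$ and all contaminations,*

$$\inf_Y\,\sup\,\sup_{\|v\|=1}E_\theta\langle Y-\theta,v\rangle^2\;\asymp\;\inf_Y\,\sup\,E_\theta\|Y-\bar X\|^2\;\asymp\;\Delta(\varepsilon,d).$$

The results have the following limits. They concern the normal location model, and no efficient algorithm is claimed. Theorem 1 uses the weights $\sqrt{1-\eta}$ rather than $1$. Its factor $1+\eta$ refers to the posterior risk, so for $T_n$ it gives $2(1+\eta)$ times the Bayes risk of $m$ clean observations. The outliers producing the term $\varepsilon D/n$ in Theorem 2 depend on one another, and we do not claim that this term is necessary for i.i.d. outliers.

## 3. Proof of Theorems

We write $K$ for the Kullback–Leibler divergence. We use the variational inequality

$$\int f\,d\mu\le K(\mu,\nu)+\log\int e^f\,d\nu.\tag{5}$$

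We also use Gaussian concentration: if $F$ is an $L$-Lipschitz function of a standard normal vector, then $Ee^{\beta(F-EF)}\le e^{\beta^2L^2/2}$. For these facts and Dudley's entropy bound, see Boucheron et al. (2013).

Theorem 1 rests on three lemmas. The first shows that a distribution close to a tempered posterior is nearly as concentrated as an exact posterior from fewer observations.

**Lemma 1**
*Let $m<n$, $\tau=\sqrt{mn}$ and $y^*=\theta+(\tau/m)(\bar X-\theta)$. Then $y^*\sim N(\theta,I_d/m)$, and for all probability measures $\pi,\mu$,*

$$V_\theta(\mu)\le V_\theta(\pi_{m,y^*})+\frac{2}{\tau-m}K(\mu,\pi_{\tau,\bar X}).$$

*Proof.* The first claim follows from $\tau^2/(m^2n)=1/m$. Put $a=(\tau-m)/2$. Since $\tau(\bar X-\theta)=m(y^*-\theta)$, formula (1) gives

$$\pi_{\tau,\bar X}(dt)\propto e^{-a\|t-\theta\|^2}\pi_{m,y^*}(dt).$$

By Jensen's inequality,

$$\int e^{a\|t-\theta\|^2}d\pi_{\tau,\bar X}=\Big(\int e^{-a\|t-\theta\|^2}d\pi_{m,y^*}\Big)^{-1}\le e^{aV_\theta(\pi_{m,y^*})}.$$

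Apply (5) with $f=a\|t-\theta\|^2$. ∎

Fix integers $1\le h\le j\le n/8$. For $z\in R^n$, let $TM(z)$ be the average of the order statistics $z_{(2j+1)},\dots,z_{(n-2j)}$. Let $U(z)$ be the average of the $j$ largest coordinates minus the average of the $j$ smallest. Put

$$S(z)=TM(z)-\bar z+\frac{2h}{n}U(z),\qquad b=\frac{4h}{n}\sqrt{2\log\frac nj},\qquad L=\frac{\sqrt{32j}}{n}.$$

Write $Xv=(\langle X_i,v\rangle)_{i\le n}$ and $G(X)=\sup_{\|v\|=1}S(Xv)$.

**Lemma 2**
*If two samples $X,X'$ each differ from $\tilde X$ in at most $h$ observations, then for every $v\in R^d$,*

$$\langle\bar X'-\bar X,v\rangle\le S(Xv)+S(-X'v).$$

*Proof.* If $\tilde z$ and $z$ differ in at most $h$ coordinates, then $\tilde z_{(i)}\le z_{(i+h)}$. Telescoping gives

$$TM(\tilde z)-TM(z)\le\frac{h}{n-4j}\big(z_{(n-j)}-z_{(j+1)}\big)\le\frac{2h}{n}U(z).$$

Hence $TM(\tilde Xv)\le\langle\bar X,v\rangle+S(Xv)$ and $TM(-\tilde Xv)\le-\langle\bar X',v\rangle+S(-X'v)$. The two left-hand sides add to zero. ∎

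**Lemma 3**
*Under (a), the process $v\mapsto S(Xv)$ is independent of $\bar X$, and its law does not depend on $\theta$. For $\beta>0$,*

$$E\exp\{\beta(S(Xv)-b\|v\|)\}\le\exp\{\beta^2L^2\|v\|^2/2\}.\tag{6}$$

*Moreover,*

$$EG\le b+CL\sqrt d,\qquad E\exp\{(G-EG)_+^2/(4L^2)\}\le2.\tag{7}$$

*Proof.* Adding a constant to all coordinates leaves $S$ unchanged. The process is therefore a function of the residuals $X_i-\bar X$, which proves the first claim. We may now take $\theta=0$.

Sorting is 1-Lipschitz. So a linear combination of order statistics has Lipschitz constant at most the Euclidean norm of its coefficients. For $TM(z)-\bar z$ and $(2h/n)U(z)$, the squared norms are

$$\frac1{n-4j}-\frac1n\le\frac{8j}{n^2}\qquad\text{and}\qquad\frac{8h^2}{jn^2}\le\frac{8j}{n^2}.$$

Thus $S$ is $L$-Lipschitz, and so is $G$ as a function of the whole sample.

For standard normal $z$, symmetry gives $E(TM(z)-\bar z)=0$. If $u$ is the average of the $j$ largest coordinates, Jensen's inequality gives $e^{sEu}\le(n/j)e^{s^2/2}$ for all $s>0$. Hence $Eu\le\sqrt{2\log(n/j)}$ and $ES(Xv)\le b\|v\|$. Gaussian concentration yields (6). It also yields $P(G-EG>sL)\le e^{-s^2/2}$, which integrates to the second part of (7).

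For unit vectors $v,v'$, put $z=X(v+v')/2$ and $z'=X(v-v')/2$. These are independent because $v+v'\perp v-v'$. Given $z$, the increment

$$S(Xv)-S(Xv')=S(z+z')-S(z-z')$$

is an odd, $2L$-Lipschitz function of $z'$. It is therefore centred and sub-Gaussian with variance proxy $L^2\|v-v'\|^2$. Dudley's bound on the unit sphere gives the first part of (7). ∎

**The cleaning rule.** Put $\gamma=\eta^2/200$. Let $\mathcal H$ consist of the numbers $2^i\lceil\sqrt n\rceil$, $i\ge0$, that do not exceed $\gamma n/32$. For $h\in\mathcal H$ and $D\ge1$, set

$$j(h,D)=\max\big\{h,\ \lfloor\min(\gamma n/32,\ h^2/D)\rfloor\big\}.$$

For this choice, $j\le\gamma n/32$, $jD\le\max(hD,h^2)$ and $n/j\le\max(64/\gamma,\,2Dn/h^2)$. Consequently

$$L^2\le\gamma/n,\qquad b^2+L^2D\le C\eta^{-1}\Delta(h/n,D).\tag{8}$$

With $j=j(h,d)$, define

$$A_{h,0}(X)=\tfrac12\exp\{(G(X)-EG)_+^2/(4L^2)\}.$$

For a listed prior $\pi_l$, take $j=j(h,1+\log l)$, $\beta=2\gamma/L^2$ and $\nu=(\pi_l)_{\tau,\bar X}$, and define

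$$A_{h,l}(X)=\iint\exp\Big\{\beta\big[S(X(t'-t))-b\|t'-t\|-\gamma\|t'-t\|^2\big]\Big\}\,\nu(dt)\,\nu(dt').$$

This statistic looks for outliers along the difference of two posterior draws. The posterior depends only on $\bar X$, which is independent of the process $S$. Conditioning on $\bar X$ and using (6) therefore gives $E_\theta A_{h,l}\le1$. By (7), also $E_\theta A_{h,0}\le1$. It follows that

$$A(X)=\sum_{h\in\mathcal H}e^{-h^2/n}\Big(\frac{A_{h,0}(X)}2+\sum_{l\ge1}\frac{A_{h,l}(X)}{2l(l+1)}\Big)$$

satisfies $E_\theta A(X)\le1$ for every $\theta$.

Given $\tilde X$, consider all pairs $(h',X')$ with $h'\in\mathcal H$ and $X'$ differing from $\tilde X$ in at most $h'$ observations. Choose one for which

$$h'^2/n+\log(1+A(X'))$$

is within $1$ of its infimum. A universally measurable choice exists by the Jankov–von Neumann theorem. The rule returns $X'$ with all weights equal to $\tau/n$, so that $Y=\bar X'$.

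**Proof of Theorem 1:** Let $\sqrt n\le k\le\gamma n/64$, and let $h_0$ be the least element of $\mathcal H$ with $h_0\ge k$. Then $h_0\le2k$. Put

$$\Lambda=h_0^2/n+\log(1+A(X))+1,\qquad\text{so that}\qquad E_\theta\Lambda\le6k^2/n.\tag{9}$$

The pair $(h_0,X)$ is one of the candidates. Hence $h=\max(h_0,h')$ satisfies $k^2\le h^2\le n\Lambda$, and $A(X),A(X')\le e^\Lambda$. At both $X$ and $X'$ we therefore have

$$A_{h,0}\le2e^{2\Lambda},\qquad\log A_{h,l}\le2\Lambda+2(1+\log l).\tag{10}$$

Both samples differ from $\tilde X$ in at most $h$ observations.

Fix a prior $\pi$ and put $\nu=\pi_{\tau,\bar X}$ and $\nu'=\pi_{\tau,Y}$. These measures have all moments. Define

$$J=\iint\langle Y-\bar X,t'-t\rangle\,\nu(dt)\nu'(dt'),\qquad W=\iint\|t'-t\|^2\,\nu(dt)\nu'(dt').$$

By (1),

$$K(\nu',\nu)+K(\nu,\nu')=\tau J.\tag{11}$$

We claim that

$$J\le5\gamma W+\frac C\gamma\big(b^2+L^2(D+\Lambda)\big),\tag{12}$$

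where $b,L$ correspond to $j(h,D)$. The claim is made with $D=d$ for every prior, and also with $D=1+\log l$ when $\pi=\pi_l$.

First take $D=d$. Lemma 2, (7) and (10) give

$$\|Y-\bar X\|\le G(X)+G(X')\le2b+CL\sqrt{d+\Lambda}.\tag{13}$$

Since $J\le\|Y-\bar X\|\sqrt W\le\gamma W+\|Y-\bar X\|^2/(4\gamma)$, inequality (12) follows.

Next let $\pi=\pi_l$ and $D=1+\log l$. Apply (5) to $\nu\otimes\nu'$ with reference measure $\nu\otimes\nu$:

$$\iint S(X(t'-t))\,\nu(dt)\nu'(dt')\le b\sqrt W+\gamma W+\frac{K(\nu',\nu)+\log A_{h,l}(X)}{\beta}.$$

With reference measure $\nu'\otimes\nu'$ we obtain in the same way

$$\iint S(X'(t-t'))\,\nu(dt)\nu'(dt')\le b\sqrt W+\gamma W+\frac{K(\nu,\nu')+\log A_{h,l}(X')}{\beta}.$$

By Lemma 2, the sum of the left-hand sides is at least $J$. Using (10) and (11),

$$J\le2b\sqrt W+2\gamma W+\frac{\tau J+4(D+\Lambda)}{\beta}.$$

By (8), $\beta\ge2n\ge2\tau$, so the term containing $J$ can be moved to the left. Since $4b\sqrt W\le\gamma W+4b^2/\gamma$ and $1/\beta=L^2/(2\gamma)$, this proves (12).

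Because $h\ge k$, we have $\Delta(h/n,D)\le(h/k)^2\Delta(\varepsilon,D)$. Also $L^2\Lambda\le\Lambda/n=(n\Lambda/k^2)\varepsilon^2$. Together with (8) and $h^2\le n\Lambda$, this gives

$$b^2+L^2(D+\Lambda)\le\frac C\eta\cdot\frac{n\Lambda}{k^2}\,\Delta(\varepsilon,D).\tag{14}$$

Write $V'=V_\theta(\nu')$ and $V^*=V_\theta(\pi_{m,y^*})$. Lemma 1 with $\mu=\nu$ gives $V_\theta(\nu)\le V^*$, and hence $W\le2V'+2V^*$. Now apply Lemma 1 with $\mu=\nu'$. Using $\tau-m\ge\eta\tau/2$ together with (11), (12) and (14), we get

$$V'\le V^*+\frac{4J}{\eta}\le V^*+\frac\eta5(V'+V^*)+\frac{C}{\eta^4}\cdot\frac{n\Lambda}{k^2}\,\Delta(\varepsilon,D).$$

Since $V'$ is finite, we may solve for it. Take expectations, using (9) and $E_\theta V^*=r_m(\theta,\pi)$. This proves (4). ∎

If a known number $k$ of outliers is appended to the $n$ clean observations, one can simply minimize $A$ over the $n$-point subsets of the data. All the statistics are symmetric, so the proof applies with $h=h_0$ and with $\tilde X=X$ in Lemma 2. The rule is then outlier rejection followed by uniform weighting.

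We turn to the lower bound. For an estimator $Y$, a point $a$ and a unit vector $v$, let $R(a,v)$ be the supremum of $E_a\langle Y-a,v\rangle^2$ over non-adaptive contaminations.

**Lemma 4**
*Let $1\le k\le n/2$ and $1\le p\le d$. There is a set of at most $e^{Cp}$ pairs $(a,v)$ such that every estimator, randomized or not, has $R:=\max R(a,v)\ge c\Delta(\varepsilon,p)$.*

*Proof.* All constructions use only the first $p$ coordinates. The other coordinates are standard normal noise and count as randomization, so we may take $d=p$. We may also assume $R<\infty$.

*Step 1: the term $\varepsilon^2$.* This is the usual two-point argument. Put $\varepsilon'=\varepsilon/4$. Choose $s_0\ge c\varepsilon$ so that $P_0=N(0,I)$ and $P_1=N(s_0e_1,I)$ are at total variation distance $\varepsilon'/(1-\varepsilon')$. Let $H_0$ and $H_1$ be the normalized positive parts of $P_1-P_0$ and $P_0-P_1$. Then $(1-\varepsilon')P_i+\varepsilon'H_i$ is the same law for $i=0,1$.

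Under $P_i$, select each observation with probability $\varepsilon'$ and replace it by a draw from $H_i$. If more than $k$ are selected, change nothing; this has probability at most $1/4$. The two laws of the data are then within total variation distance $1/2$. So every estimator has average squared error at least $s_0^2/8$ in the first coordinate. Including the pairs $(0,e_1)$ and $(s_0e_1,e_1)$ gives $R\ge c\varepsilon^2$.

*Step 2: a correlation inequality.* Let $Q$ be the law of the clean sample at $\theta=0$. Include the pairs $(0,e_i)$, $i\le p$, so that $E_Q\|Y\|^2\le pR$.

Consider a finite collection of included pairs of the form $(a,g/\|g\|)$. For each, fix a non-adaptive contamination at $\theta=a$ under which the data have a density $f\in L^2(Q)$ with respect to $Q$. Then

$$-\langle a,g\rangle=E_Q[f\langle Y-a,g\rangle]-E_Q\langle Y,fg\rangle.$$

Averaging over the collection and applying Cauchy–Schwarz gives

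$$-\operatorname{avg}\langle a,g\rangle\le\sqrt R\,\Big(\operatorname{avg}\|g\|+\sqrt p\,\|\operatorname{avg}fg\|_{L^2(Q)}\Big).\tag{15}$$

*Step 3: the logarithmic term.* If $p<81\varepsilon^2n$, Step 1 already covers this term. Otherwise put

$$M^2=\tfrac13\log\frac{p}{4\varepsilon^2n}\ge1,\qquad s=\frac{\varepsilon M}2.$$

For each $v\in\{\pm p^{-1/2}\}^p$, include the pair with $a=-sv$ and $g=v$. Split the indices into $k$ blocks of sizes $q_i\in[1/(2\varepsilon),2/\varepsilon]$. In block $i$, replace one uniformly chosen observation by a draw from $N(a+sq_iv,I)$. Let $f_v$ be the resulting density.

Two normal laws with identity covariance and mean arrays $\mu,\mu'$ have densities whose inner product in $L^2(Q)$ is $e^{\langle\mu,\mu'\rangle}$. For two independent choices of positions, block $i$ contributes $\langle v,v'\rangle s^2q_i^2(B_i-1/q_i)$ to this exponent. Here $B_i$ is the indicator that the two positions coincide. Hence

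$$E_Q[f_vf_{v'}]=e^{\psi(\langle v,v'\rangle)},\qquad\psi(r)=\sum_{i=1}^k\psi_i(rs^2q_i^2),$$

where $\psi_i$ is the cumulant function of a centred Bernoulli$(1/q_i)$ variable.

We have $|\psi_i''(t)|,|\psi_i'''(t)|\le e^{|t|}/q_i$, as well as $sq_i\le M$ and $\sum1/q_i\le2\varepsilon^2n$. Therefore, on $[-1,1]$,

$$|\psi''|,\ |\psi'''|\le2\varepsilon^2nM^6e^{M^2}\le2\varepsilon^2ne^{3M^2}=p/2.$$

Since $\psi(0)=\psi'(0)=0$, it follows that $\psi(r)\le pr^2/4$ and $|\psi(r)-\psi(-r)|\le p|r|^3/6$.

For independent uniform $v,v'$, the variable $r=\langle v,v'\rangle$ is symmetric and satisfies $P(\sqrt p\,|r|>t)\le2e^{-t^2/2}$. Thus

$$\|\operatorname{avg}f_vv\|_{L^2(Q)}^2=\tfrac12E\,r\big(e^{\psi(r)}-e^{\psi(-r)}\big)\le\frac p{12}E\,r^4e^{pr^2/4}\le\frac Cp.$$

Now (15) gives $s\le C\sqrt R$, that is, $R\ge c\varepsilon^2\log(p/(4\varepsilon^2n))$.

*Step 4: the linear term.* Put $\kappa=1/4$. Let $u,w',Z_1,\dots,Z_n$ be independent $N(0,I_p)$ vectors, and let $\mathcal I$ be an independent uniform $k$-subset of the indices. Define

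$$a=\frac{\kappa u}{\sqrt n},\qquad\tilde X_i=a+Z_i,\qquad w=\frac{\kappa}{\sqrt k}\sum_{i\in\mathcal I}Z_i+\sqrt{1-\kappa^2}\,w',\qquad g=w-\sqrt\varepsilon\,u.$$

The variables $u,w,\mathcal I$ are independent. Given them, the observations outside $\mathcal I$ are i.i.d. $N(a,I)$ and independent of those in $\mathcal I$. So the law of $\tilde X$ given $(u,w)$ arises from a non-adaptive contamination at $\theta=a$. Let $f$ be its density.

Write $\bar x$ for the mean of $\tilde X$. Averaging over $\mathcal I$ gives

$$E[w\mid\tilde X]=\kappa\sqrt k\,\big(\bar x-E[a\mid\tilde X]\big),\qquad\text{where}\quad E[a\mid\tilde X]=\frac{\kappa^2}{1+\kappa^2}\,\bar x.$$

Hence $E[w\mid\tilde X]=\sqrt\varepsilon\,E[u\mid\tilde X]$, so that $E[g\mid\tilde X]=0$. Equivalently, the function $fg$ has mean zero over $(u,w)$. On the other hand,

$$-E\langle a,g\rangle=\frac p4\sqrt{\frac\varepsilon n},\qquad E\|g\|\le\sqrt{2p}.$$

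It remains to pass to finitely many pairs. Given $(u,w,\mathcal I)$, the data are normal with a mean array of norm at most $\kappa(\|u\|+\|w\|)$. Their covariance has $p$ eigenvalues $1-\kappa^2$, and the others equal $1$. A Gaussian integral, followed by averaging over $\mathcal I$, gives

$$\|f\|_{L^2(Q)}^2\le(1-\kappa^4)^{-p/2}\exp\{(\|u\|^2+\|w\|^2)/8\}.$$

Therefore $E\|fg\|_{L^2(Q)}^2\le e^{C_0p}$ for an absolute constant $C_0$.

Take $\lceil e^{C_0p}\rceil$ independent copies of $(u,w)$. Since $fg$ is centred, $E\|\operatorname{avg}fg\|_{L^2(Q)}\le1$. The quantity

$$-\operatorname{avg}\langle a,g\rangle-\frac1{12}\sqrt{\frac{\varepsilon p}{n}}\Big(\operatorname{avg}\|g\|+\sqrt p\,\|\operatorname{avg}fg\|_{L^2(Q)}\Big)$$

thus has positive expectation. Fix a realization for which it is positive, and include its pairs $(a,g/\|g\|)$. This choice does not depend on $Y$. By (15), $R\ge\varepsilon p/(144n)$.

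Altogether at most $e^{Cp}$ pairs have been included, and Steps 1, 3 and 4 give the assertion. ∎

**Lemma 5**
*Let $\pi^{a,v}$ be the law of $a+\xi v/\sqrt n$ with $\xi\sim N(0,1)$. For a cleaning rule satisfying (c), let $B$ be the supremum over non-adaptive contaminations of the Bayes risk of $T_n$ under this prior. Then its cleaned mean $Y$ satisfies $R(a,v)\le26(B+1/n)$.*

*Proof.* By (1),

$$T_n=a+\frac{\tau}{\tau+n}\langle Y-a,v\rangle v,\qquad\frac{\tau}{\tau+n}\ge\frac13.$$

Hence $\langle Y-a,v\rangle^2\le18(\|T_n-\theta\|^2+\xi^2/n)$.

Take any non-adaptive contamination at $a$, and use the same law of outliers for every $\theta$. Condition on the outliers, and suppose $n'\le n$ clean observations remain. Their laws under $\theta\sim\pi^{a,v}$ and under $\theta=a$ differ only in the standardized mean along $v$. Its variance is $1+n'/n\le2$ in the first case and $1$ in the second. So the density under $\theta=a$ is at most $\sqrt2$ times the density under the prior. Since $18\sqrt2<26$, the lemma follows. ∎

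**Proof of Theorem 2:** Put $p=\min(d,\lfloor(\log N)/C_1\rfloor)$ and $D=\min(d,1+\log N)$. The family consists of the uniform prior on the two points of Step 1 and, if $p\ge1$, the priors $\pi^{a,v}$ for the pairs of Lemma 4. For a large absolute constant $C_1$ it has at most $N$ members. Also $D\le C(p+1)$.

Let $B$ be the supremum of the Bayes risk of $T_n$ over this family and all non-adaptive contaminations. Step 1 gives $B\ge c\varepsilon^2\ge c/n$. If $p=0$, then $\Delta(\varepsilon,D)\le C\varepsilon^2$, and the bound follows. If $p\ge1$, Lemmas 4 and 5 give

$$\Delta(\varepsilon,D)\le C\Delta(\varepsilon,p)\le C(B+1/n)\le CB.$$

Finally, for a prior on a line, projecting the mean of $m$ clean observations onto that line has risk $1/m$. Hence $\int r_m\,d\pi\le2/m$. ∎

**Proof of the Corollaries:** For $k\ge C\sqrt n$ with $C$ large, terms of order $1/n$ can be absorbed into $c\Delta$.

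Corollary 1 follows from Theorem 1 with $\eta=1/2$, from Theorem 2, and from $V_\theta(\pi_{\tau,Y})\ge\|T_n-\theta\|^2$. For the family of all priors, take $N\ge e^d$ in Theorem 2.

For Corollary 2, all the priors $\pi^{a,v}$ are images of $\pi^{0,e_1}$ under rigid motions. They therefore have the same worst-case Bayes risk. Apply Lemmas 4 and 5 with $p=d$.

For Corollary 3, take the rule of Theorem 1 with $\eta=1/2$. Then (9), (13) and (14) give $E_\theta\|Y-\bar X\|^2\le C\Delta(\varepsilon,d)$. Every estimator satisfies

$$E_\theta\langle Y-\theta,v\rangle^2\le2E_\theta\|Y-\bar X\|^2+2/n$$

for unit $v$. Together with Lemma 4 for $p=d$, this proves both equivalences. ∎
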